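# EXTREME REGRESSION QUANTILES WITH ERRORS-IN-VARIABLES: THE CRITICAL LEVEL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how far into the tail a conditional quantile can be estimated when the covariate is measured with an error of known law. The covariate is scalar and bounded, and the response has a Pareto-type tail whose index varies smoothly with it. We work at an interior point where the tail is not the heaviest. Consistency is required uniformly on a small nonparametric neighbourhood, with no second-order tail condition.

For three classes of regular two-sided errors we find the critical exceedance probability $e^{-L_n}$, with the exact leading constant of $L_n$. Above it, one estimator is ratio consistent. Below it, every estimator can miss the quantile by a power. For Laplace errors the critical level is $n^{-r}$ with an explicit $r<1$. For logistic and Student errors the exponent $r$ is strictly smaller and comes from an extremal problem for Green potentials. For normal errors the critical level is $\exp(-c\log n/\log\log n)$, so that no level $n^{-r}$ is accessible, however small $r>0$ is.

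*Mathematics Subject Classification.* Primary 62G08, 62G32; secondary 31A15.

*Key words and phrases.* Deconvolution, errors-in-variables, extreme conditional quantiles, minimax estimation, weighted polynomials.

## 1. INTRODUCTION

Consider $n$ independent copies $(X_i,Y_i)$ of a pair with values in $I\times\mathbb R$, where $I=[-1,1]$. The regression quantile with exceedance probability, or *level*, $p$ is defined by

$$P(Y>q_p(x)\mid X=x)=p. \tag{1.1}$$

In the errors-in-variables model the data are the pairs $(X_i^e,Y_i)$, where

$$X_i^e=X_i+\eta_i \tag{1.2}$$

and the errors $\eta_i$ have a known distribution.

Ioannides & Matzner-Lober (2003) estimated $q_p$ by inverting a deconvolution kernel estimator of the conditional distribution function. They treated ordinary smooth errors and anticipated logarithmic rates for super smooth ones. Later contributions include Schennach (2008), Wei & Carroll (2009) and Li et al. (2026). These works concern central quantiles.

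In the financial applications that motivate the subject, $p$ is small. Without measurement error, kernel methods reach every level $p=n^{-r}$ with $r<1$. The variance term that Ioannides & Matzner-Lober state for fixed $p$ is proportional to $p(1-p)$, as in the error-free case, which suggests that this range survives. However, the variance computed in their appendix involves the law of $Y$ given the *noisy* covariate, and that law inherits heavier tails from other values of $X$.

Our purpose is to find which levels remain accessible. Suppose that $P(Y>y\mid X=x)=y^{-\alpha(x)+o(1)}$, and that $\alpha_0=\alpha(x_0)$ exceeds $\alpha_*=\min\alpha$. Under the assumptions of Section 3, the quantile $q_p(x_0)$ can be estimated consistently in ratio, locally uniformly, when $\log(1/p)\le\theta L_n$ with $\theta<1$. It cannot when $\log(1/p)\ge\theta L_n$ with $\theta>1$. The critical value is as follows.

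| Error | $L_n$ |
|---|---|
| Laplace, symmetric Gamma, symmetric stable of index $<1$ | $\dfrac{\alpha_0}{2\alpha_0-\alpha_*}\log n$ |
| Logistic, Student, Cauchy | $\dfrac{\alpha_0}{2\alpha_0-\alpha_*+2\kappa_a}\log n$ |
| Symmetric stable of index $b\in(1,2)$, normal ($b=2$) | $\dfrac{b\,\alpha_0}{2(b-1)\kappa_\infty}\,\dfrac{\log n}{\log\log n}$ |

The positive constants $\kappa_a$ and $\kappa_\infty$ are the values of two extremal problems for potentials. For an affine tail index, $\kappa_\infty=(\alpha_0-\alpha_*)/2$.

The first line is a variance effect: exceedances from heavier regions add noise to those at $x_0$. The last line has another cause. To isolate the exceedances of $y$ at $x_0$, one must suppress the others by a power of $y$. This takes a polynomial in $X$ of degree about $\kappa_\infty\log y$, whereas normal errors reveal only about $\log n/\log\log n$ moments of $X$. A quantile can therefore be out of reach although the sample contains $n^{0.99}$ exceedances whose true covariate is near $x_0$.

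Section 2 introduces the model, the estimators and the constants. Section 3 states the results, including minimax rates at accessible levels. The proofs are in the Appendix.

## 2. NOTATIONS

We write $\ell=\log n$ and $\mathcal Fv(u)=\int e^{iux}v(x)\,dx$. For a function on $I$ with Lipschitz derivative, $\|\varphi\|_{(2)}=\max_{j\le2}\|\varphi^{(j)}\|_\infty$. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

**2.1. Extreme conditional quantiles.** With an exactly observed covariate, extreme quantiles were studied by Chernozhukov (2005) in linear models and by Daouia et al. (2011, 2013) with kernels. Wang & Tsai (2009) modelled a varying tail index. Goldenshluger & Tsybakov (2004) and Leng et al. (2019) estimated the endpoint of a variable that is itself observed with error. We know of no earlier determination of the accessible levels when the error is in the covariate.

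For $t\ge0$ put

$$m_t(x)=f_X(x)\,P(Y>e^t\mid X=x),\qquad \lambda_t(x)=-\partial_t\log m_t(x).$$

Thus $\lambda_t(x)$ is the local Pareto index at the threshold $e^t$. Let $\mathcal P(M)$ be the set of laws on $I\times\mathbb R$ for which $\lambda_t(x)$ is continuous in $(t,x)$ and

$$\|\log f_X\|_{(2)}\le M,\qquad \|\log m_0\|_{(2)}\le M,\qquad \|\lambda_t\|_{(2)}\le M,\qquad \lambda_t\ge 1/M .$$

Pareto, Burr and Fréchet models with smooth parameter functions are examples. We abbreviate $q_p(x_0)$ to $q_p$, or to $q_p(P)$ when the law matters.

**2.2. Deconvolution estimators.** Let $\Phi_\eta$ be the characteristic function of the error. Stefanski & Carroll (1990) introduced the deconvoluting kernel

$$W_\eta(z)=\frac1{2\pi}\int e^{-iuz}\frac{\mathcal FK_0(u)}{\Phi_\eta(u/h)}\,du .$$

Its optimal rates are due to Fan (1991) and Fan & Truong (1993). We take for $K_0$ an even $C^\infty$ density with compact support, and set

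$$\tilde m_t=\frac1{nh}\sum_i W_\eta\Big(\frac{x_0-X_i^e}{h}\Big)\mathbf 1_{\{Y_i>e^t\}},\qquad \log\tilde q_p=\inf\{t\ge0:\tilde m_t\le p\tilde f\}, \tag{2.1}$$

where $\tilde f$ is the same sum without the indicator. This is the estimator $q_{2,n}$ of Ioannides & Matzner-Lober, restricted to $y\ge1$.

Our main estimator uses positivity instead. For $t$ in the grid $\mathcal G=\{j/\ell^2:0\le j\le\ell^4\}$, let $\hat m_t$ be a measurable minimiser of

$$\int_{|u|\le\ell^2}\Big|\frac1n\sum_i e^{iuX_i^e}\mathbf 1_{\{Y_i>e^t\}}-\Phi_\eta(u)\mathcal Fm(u)\Big|^2du \tag{2.2}$$

over the compact set of positive functions $m$ on $I$ with $\int m\le1$ and $\|\log m\|_{(2)}\le M(1+t)$. Define $\hat f$ like $\hat m_0$, but without the indicator. Then put

$$\log\hat q_p=\min\{t\in\mathcal G:\hat m_t(x_0)\le p\hat f(x_0)\}, \tag{2.3}$$

with $\hat q_p=1$ if the set is empty. This estimator uses $M$ and $\Phi_\eta$, but not the tail index.

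The scale $\log n/\log\log n$ is familiar from deconvolution on a compact support (Meister, 2007; Wu & Yang, 2020). Combining positivity with one-sided test functions is the idea of the Chebyshev–Markov–Stieltjes inequalities, which Wu & Yang also exploit.

**2.3. Two extremal problems.** Let $B_a(z)=\tanh(\pi z/4a)$ for $0<a<\infty$, and $B_\infty(z)=z$. For a finite positive measure $\nu$ on $I$, set

$$U_a^\nu(x)=-\int\log|B_a(x-y)|\,d\nu(y).$$

For finite $a$, the function $B_a$ maps the strip $S_a=\{|\operatorname{Im}z|<a\}$ conformally onto the unit disc, and $U_a^\nu$ is the Green potential of the strip. For $a=\infty$ it is the logarithmic potential. Call $\nu$ *admissible* if

$$\alpha+U_a^\nu\ \ge\ \alpha(x_0)+U_a^\nu(x_0)\quad\text{almost everywhere on }I. \tag{2.4}$$

The *cost* of $\nu$ is $U_a^\nu(x_0)$ if $a<\infty$, and $\nu(I)$ if $a=\infty$. We denote by $\kappa_a$ the infimum of the costs of admissible measures.

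Problems of this type describe where a weighted polynomial can be large. The potential-theoretic methods below come from that theory; see Mhaskar & Saff (1985) and Saff & Totik (1997).

## 3. THE CRITICAL LEVEL

**3.1. Assumptions.**

**Assumption (A)**

(i) The error is independent of $(X,Y)$ and has a known density $g$, and $\Phi_\eta$ has no real zero.

(ii) The reference law $P_0$ belongs to $\mathcal P(M_0)$ with $M_0<M$. Its local index $\lambda_t^0$ converges uniformly on $I$ to a function $\alpha$ as $t\to\infty$.

(iii) $x_0\in(-1,1)$ and $\alpha_0=\alpha(x_0)>\alpha_*=\min_I\alpha$.

It follows that $\|\alpha\|_{(2)}\le M$ and $\alpha\ge1/M$. Uniformity will refer to the neighbourhoods

$$\mathcal V(\delta)=\Big\{P\in\mathcal P(M):\ \sup_{t,x}|\lambda_t(x)-\lambda^0_t(x)|\le\delta\Big\}.$$

For a nondegenerate interval $J\subset I$, let $g_J(w)=\int_Jg(w-x)\,dx$. The error satisfies one of three conditions.

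**Assumption (E.1)** We have $\log|\Phi_\eta(u)|=o(|u|)$ as $|u|\to\infty$, and $0<g_I\le C_Jg_J$ for every $J$.

**Assumption (E.2)** For some $a>0$, we have $\log|\Phi_\eta(u)|=-a|u|+o(|u|)$ and $g$ is holomorphic on $S_a$. For each $a'<a$, the bound $|g(w+z)|\le C_{a'}g(w)$ holds for real $w$, $|\operatorname{Re}z|\le1$ and $|\operatorname{Im}z|\le a'$.

**Assumption (E.3)** For some $b>1$, we have $|\Phi_\eta(u)|\ge ce^{-C|u|^b}$. The density $g$ is entire, and $\int (g^{(k)})^2/g_I\le C^{k+1}(k!)^{2/b}$ for all $k\ge0$.

We define $L_n$ by the first, second or third line of the table in Section 1, according to which of these assumptions holds.

The examples in the first two lines are checked from their characteristic functions, poles and tails. For the normal law, $g_I\ge cg$, and (E.3) follows from the norms of the Hermite polynomials. For a symmetric stable law of index $b\in(1,2)$, we have $g_I\ge cg\ge c(1+w^2)^{-2}$. This settles $k=0$, and Plancherel's formula applied to $(1+w^2)g^{(k)}$ settles $k\ge1$.

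For the rate in the ordinary smooth case we use a stronger form of (E.1). It holds for Laplace and symmetric Gamma errors.

**Assumption (E.OS)** Assumption (E.1) holds, and $|\Phi_\eta(u)|\asymp(1+|u|)^{-\beta}$ with $\beta>0$. For some integer $j\ge\beta$ and all large $|w|$, we have $\sup_{x\in I}|g^{(j)}(w-x)|\le Cg_I(w)$.

**3.2. Results.** We begin with the constants.

**Lemma 3.1.** *Under* (A), *$0<\kappa_a<\infty$ for every $a\in(0,\infty]$, and $\kappa_a\le Ma$ for $a\le1$. If $(1+x)\alpha'(x)$ is nondecreasing on $I$, in particular if $\alpha$ is increasing and convex, then*

$$\kappa_\infty=\frac1\pi\int_{-1}^{x_0}\alpha'(x)\sqrt{\frac{1+x}{x_0-x}}\,dx. \tag{3.1}$$

Formula (3.1) is a form of the classical Mhaskar–Rakhmanov–Saff equation.

**Theorem 3.2** (Above the critical level). *Assume* (A) *and one of* (E.1)–(E.3). *For every $\theta\in(0,1)$ there are $\delta,C>0$ such that, with probability tending to one uniformly over $P\in\mathcal V(\delta)$,*

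$$\Big|\log\frac{\hat q_p}{q_p}\Big|\le C\,\log(1/p)\,\frac{(\log\log n)^6}{(\log n)^2}\qquad\text{for all }p\in[e^{-\theta L_n},e^{-3M}].$$

*In particular, $\hat q_p/q_p\to1$ in probability, simultaneously at all these levels.*

Call laws $P_n$ *indistinguishable* from $P_0$ if the total variation distance between the two distributions of the sample $(X_i^e,Y_i)_{i\le n}$ tends to zero. In that case every estimator of $\log q_p$ errs by at least half the gap between the two values, with probability at least $1/2-o(1)$, under one of the two laws.

**Theorem 3.3** (Below the critical level). *Assume* (A) *and one of* (E.1)–(E.3). *Let $p_n\le e^{-\theta L_n}$ with $\theta>1$, and let $1/\log(1/p_n)\le\delta_n\le1$. There is $c>0$ such that, for large $n$, some laws $P_n\in\mathcal V(\delta_n)$ are indistinguishable from $P_0$ and satisfy*

$$q_{p_n}(P_n)\ \ge\ p_n^{-c\delta_n}\,q_{p_n}(P_0).$$

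*Each $P_n$ has the same covariate density and the same tail index function as $P_0$.*

**Corollary 3.4** (Normal errors). *Assume* (A), *and let $\eta$ be normal with any positive variance. Whatever $r,\delta>0$, no estimator of $q_{n^{-r}}$ is ratio consistent uniformly on $\mathcal V(\delta)$. If $\alpha$ is affine, then*

$$L_n=\frac{2\alpha_0}{\alpha_0-\alpha_*}\,\frac{\log n}{\log\log n}.$$

The first assertion follows from Theorem 3.3 because $L_n=o(\log n)$. The second follows from (3.1), after reflecting $I$ if necessary.

**Comments.** The dividing line is exponential decay of $\Phi_\eta$, which differs from the usual line between ordinary smooth and super smooth errors. A symmetric stable error of index $1/2$ is super smooth, yet it has the same critical level as a Laplace error.

With $\delta_n=1/\log(1/p_n)$, the alternatives change the local index by $O(1/\log y)$. This is the change that a logarithmic factor in the tail produces, and it already destroys ratio consistency. A known polynomial second-order condition would exclude these alternatives. Thus $L_n$ marks the point beyond which one must extrapolate from a tail model.

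We do not treat the boundary case $\log(1/p_n)\sim L_n$ or one-sided errors, and we make no claim about the cost of computing (2.3).

The last result concerns accuracy at accessible levels.

**Theorem 3.5** (Rates). *Assume* (A).

(i) *Under* (E.2) *or* (E.3), *let $\delta>0$, $p_n\to0$ and $p_n\ge e^{-L_n}$. For large $n$, some $P_n\in\mathcal V(\delta)$ indistinguishable from $P_0$ satisfy*

$$\log\frac{q_{p_n}(P_n)}{q_{p_n}(P_0)}\ge c\,\frac{\log(1/p_n)}{(\log n)^2}.$$

(ii) *Under* (E.OS), *let $p_n=n^{-r}$ with $0<r<r^*=\alpha_0/(2\alpha_0-\alpha_*)$. Put $\delta_n=1/\log\log n$ and*

$$\gamma=\frac{2(1-r/r^*)}{5+2\beta}.$$

*For every $\varepsilon>0$, the estimator* (2.1) *with $h=n^{-\gamma/2}$ satisfies*

$$\sup_{P\in\mathcal V(\delta_n)}P\big(|\log(\tilde q_{p_n}/q_{p_n})|>n^{-\gamma+\varepsilon}\big)\to0 .$$

*Conversely, for large $n$, some $P_n\in\mathcal V(\delta_n)$ indistinguishable from $P_0$ satisfy $\log\{q_{p_n}(P_n)/q_{p_n}(P_0)\}\ge n^{-\gamma-\varepsilon}$.*

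**Comments.** Under (E.2) or (E.3), Theorem 3.2 is rate optimal up to a power of $\log\log n$. The transition is abrupt. The relative error of $\log q_p$ is $(\log n)^{-2+o(1)}$ at the extreme levels covered by Theorem 3.2, and it is bounded away from zero at those covered by Theorem 3.3.

Under (E.OS) the kernel estimator attains the optimal exponent. Its effective sample size is $np^{2-\alpha_*/\alpha_0}$, in place of the $np$ suggested by the factor $p(1-p)$.

## 4. APPENDIX

We use four classical facts.

**(F1)** For $\zeta\in\mathbb C\setminus I$, write $\zeta=(\xi+\xi^{-1})/2$ with $|\xi|<1$. Let $\omega_\zeta$ be the image under $\vartheta\mapsto\cos\vartheta$ of the Poisson measure $(1-|\xi|^2)|e^{i\vartheta}-\xi|^{-2}d\vartheta/2\pi$. It is an absolutely continuous probability measure on $I$. Since $2\xi(\zeta-y)=\xi^2-2y\xi+1$, the Poisson–Jensen formula gives, for real $y$,

$$\log|\zeta-y|\le\int\log|w-y|\,d\omega_\zeta(w)+\log(1/|\xi|),$$

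with equality for $y\in I$.

Suppose $\zeta=x+i\rho$ with $x\in I$ and $0<\rho\le1$. Then $|\xi|+|\xi|^{-1}=|\zeta-1|+|\zeta+1|\le2+2\rho$, so $\log(1/|\xi|)\le\sqrt{2\rho}$. The Poisson mean of $|e^{i\vartheta}-\xi|^2$ is $1-|\xi|^2$. Hence $\int|w-x|\,d\omega_\zeta(w)\le C\rho^{1/4}$.

**(F2)** If $\|\varphi\|_{(2)}<\infty$, there is a positive measure $\mu$ on $I$ such that $\varphi+U_\infty^\mu$ is constant on $I$ and $\mu(I)\le C\|\varphi\|_\infty^{1/4}\|\varphi\|_{(2)}^{3/4}$.

Indeed, write $\varphi(\cos\vartheta)=\sum c_j\cos j\vartheta$ and $S=\sum j|c_j|$. Take for $\mu$ the image under the cosine of $(S-\sum jc_j\cos j\vartheta)\,d\vartheta/\pi$ on $[0,\pi]$, and use

$$\log|\cos\vartheta-\cos\vartheta'|=-\log2-2\sum_{j\ge1}j^{-1}\cos j\vartheta\cos j\vartheta' .$$

The mass of $\mu$ is $S$. The Cauchy–Schwarz inequality gives $S\le C(k^{3/2}\|\varphi\|_\infty+k^{-1/2}\|\varphi\|_{(2)})$ for every $k\ge1$, and we optimise in $k$.

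**(F3)** If $v\ge0$ is superharmonic on $S_a$, with $a<\infty$, then $v=U_a^\nu$ on $I$ for some finite positive measure $\nu$ on $I$. This potential is the balayage of $v$ onto $I$. Equality holds at every point of $I$ because a segment is thin at none of its points (Armitage & Gardiner, 2001, Chapters 5 and 7).

**(F4)** Let $R$ be a polynomial of degree at most $k$. Then $\|R\|_\infty\le(k+1)\|R\|_{L^2(I)}$. If $|R|\le1$ on $I$, then $|R'|\le k^2$ on $I$ and $|R(z)|\le(2+2|z|)^k$ on $\mathbb C$, so its coefficients are at most $4^k$ in modulus. A function holomorphic and bounded by one on a fixed neighbourhood of $I$ is within $Ce^{-ck}$ on $I$ of a polynomial of degree $k$. See DeVore & Lorentz (1993).

### Proof of Lemma 3.1

Fact (F2) with $\varphi=\alpha$ gives $\kappa_\infty<\infty$. For finite $a$, let $D=M/\{2\min(a,1)\}$ and

$$v(z)=Da^2+\frac{M^2}{4D}+\operatorname{Re}\{D(z-x_0)^2-\alpha'(x_0)(z-x_0)\}.$$

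This function is harmonic and nonnegative on $S_a$, and $\alpha+v$ attains its minimum over $I$ at $x_0$. By (F3), $\kappa_a\le v(x_0)$, which equals $Ma$ when $a\le1$.

Suppose that admissible measures $\nu_j$ have costs tending to zero. Their masses then tend to zero, since for finite $a$ the kernel $-\log|B_a|$ has a positive lower bound on $[-2,2]$. So $U_a^{\nu_j}\to0$ in $L^1(I)$ and $\liminf U_a^{\nu_j}(x_0)\ge0$. Now (2.4) gives $\alpha\ge\alpha_0$, contrary to (A)(iii). Hence $\kappa_a>0$.

For (3.1) we use a mixture of arcsine laws, as in Buyarov & Rakhmanov (1999). Let $k(r)$ be the right side of (3.1) with $r$ in place of $x_0$. It is the mean of $(1+x)\alpha'(x)$ under the arcsine law $\sigma_r$ of $[-1,r]$. So $k$ is Lipschitz and nondecreasing, with $k(-1)=0$. Abel inversion gives

$$\alpha'(x)=\int_{-1}^x\frac{dk(r)}{\sqrt{(1+x)(x-r)}}.$$

The function $-U_\infty^{\sigma_r}$ is constant on $[-1,r]$, and its derivative for $x>r$ is $\{(1+x)(x-r)\}^{-1/2}$. Take $\nu=\int_{-1}^{x_0}\sigma_r\,dk(r)$. Then $\alpha+U_\infty^\nu$ is constant on $[-1,x_0]$ and nondecreasing on $[x_0,1]$. Thus $\kappa_\infty\le k(x_0)$.

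Conversely, let $\nu$ be admissible. Apply (F1), transported to the interval $[-1,x_0]$, at $\zeta=x_0+i\rho$. Since $|\zeta-y|\ge|x_0-y|$, integration against $\nu$ and (2.4) give

$$\nu(I)\log(1/|\xi|)\ge\int(\alpha_0-\alpha)\,d\omega_\zeta .$$

The integrand is nonnegative, and $\xi\to1$ as $\rho\to0$. Put $x(\vartheta)=-1+(1+x_0)\cos^2(\vartheta/2)$. Fatou's lemma and an integration by parts yield

$$\nu(I)\ge\frac1\pi\int_0^\pi\frac{\alpha_0-\alpha(x(\vartheta))}{1-\cos\vartheta}\,d\vartheta=k(x_0).\qquad\square$$

### Proof of Theorem 3.2

The first step turns a potential into a finite product, with only a polynomial loss.

**Lemma 4.1.** *Fix $a\in(0,\infty]$ and $C_0$. Let $\tau$ be large and $\rho=\tau^{-4}$. Suppose that $\nu(I)\le C_0\tau$, that $\varphi$ is $C_0\tau$-Lipschitz, and that $\varphi+U_a^\nu\ge\varphi(x')+U_a^\nu(x')$ almost everywhere on $I$, for some $x'\in I$. Then there are at most $\nu(I)/2$ points $y_j\in I$ such that*

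$$\Pi(z)=\prod_jB_a(z-y_j+i\rho)\,B_a(z-y_j-i\rho)$$

*is positive on $I$ and satisfies there*

$$\Pi(x')\ge\tau^{-C}e^{-U_a^\nu(x')},\qquad \frac{\Pi(x)}{\Pi(x')}\le\tau^Ce^{\varphi(x)-\varphi(x')},\qquad|(\log\Pi)'|\le C\tau^5 .$$

*The constant $C$ depends only on $a$ and $C_0$.*

*Proof.* Take $y_j=\inf\{y:\nu[-1,y]\ge2j\}$ for $1\le j\le\nu(I)/2$. The distribution functions of $2\sum\delta_{y_j}$ and $\nu$ differ by at most 2.

The difference $\log|B_a(z)|-\log|z|$ is smooth near $[-2,2]$. Hence $\log|B_a(\cdot+i\rho)|$ has supremum norm and total variation $O(\log\tau)$ on that interval, and its derivative is $O(1/\rho)$. This gives the third bound. Integration by parts gives

$$\log\Pi(x)=\int\log|B_a(x+i\rho-y)|\,d\nu(y)+O(\log\tau).$$

At $x=x'$ the integral is at least $-U_a^\nu(x')-C$, because $|x'+i\rho-y|\ge|x'-y|$. This gives the first bound.

For any $x\in I$, fact (F1) and $\tau\rho^{1/4}=1$ show that the integral equals $-\int U_a^\nu\,d\omega_{x+i\rho}+O(1)$. By hypothesis this is at most $\varphi(x)-\varphi(x')-U_a^\nu(x')+C$. The second bound follows. $\square$

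Fix $\theta_1\in(\theta,1)$, and put $\tau=\theta_1L_n/\alpha_0$ and $h=\tau^{-1}\log^2\tau$. Note that $c\ell/\log\ell\le\tau\le C\ell$.

**Lemma 4.2.** *There are $\delta,c>0$ such that the following holds for large $n$. Let $P\in\mathcal V(\delta)$ and $x_1=x_0\pm h$. Let $m=m_t$ with $0\le t\le\tau$, or let $m=f_X$ and $t=0$. Then some function $K\ge0$ on $I$ has the following properties.*

(i) *$Km\ge c$ for $|x-x_1|\le\tau^{-5}$, and $Km\le\tau^{-20}$ for $|x-x_1|\ge h$.*

(ii) *If $v$ is supported in $I$, $\|v\|_1\le2$ and*

$$\int_{|u|\le\ell^2}|\Phi_\eta\mathcal Fv|^2\le4\ell^7n^{-1}\int m, \tag{4.1}$$

*then $|\int Fv|\le n^{-c}$, both for $F=K$ and for $F(x)=(x-x_1)^2K(x)$.*

*Proof.* Under (E.3) take $a=\infty$, and under (E.2) take the given $a$. Under (E.1) take $a$ small. By Lemma 3.1, in both cases with finite $a$ we can arrange that, for some $\theta_2<1$,

$$\tau(2\alpha_0-\alpha_*+2\kappa_a)\le\theta_2\ell,\qquad \sup_{|u|\le\ell/a}\frac{e^{-a|u|}}{|\Phi_\eta(u)|}\le n^{o(1)}. \tag{4.2}$$

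Let $\varepsilon>0$ be small, and fix an admissible $\nu$ of cost at most $\kappa_a+\varepsilon$.

*Construction.* The affine map $A(x)=x_0+\{1-h/(1-|x_1|)\}(x-x_1)$ sends $I$ into $I$ and $x_1$ to $x_0$, and it tends to the identity. Write

$$-\log m=t\,\alpha\circ A+\varphi .$$

For large $n$, uniformly in $P$ and $t$, we have $\|\varphi\|_\infty\le2\delta\tau$ and $\|\varphi\|_{(2)}\le3M\tau$. Choose $\delta\le\varepsilon$ so small that the measure $\mu$ given by (F2) has mass at most $\varepsilon\tau$.

Lemma 4.1 applied to $(t\alpha,t\nu,x_0)$ gives a product $\Pi$. Applied to $(\varphi,\mu,x_1)$ with the kernel $B_\infty$, it gives a polynomial $Q$ of degree at most $\varepsilon\tau$.

Let $T_d$ be the Chebyshev polynomial of degree $d=\lfloor\varepsilon\tau\rfloor$, and put

$$N(x)=\frac{T_d\big(1+\{h^2-(x-x_1)^2\}/2\big)}{T_d(1+h^2/2)}.$$

Then $N(x_1)=1$ and $|N|\le1$ on $I$. Moreover $|N|\le2e^{-dh/2}$ at points of $I$ with $|x-x_1|\ge h$.

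Put $E(x)=e^{-\varepsilon\tau(x-x_1)^2}$ if $a<\infty$, and $E=1$ otherwise. Define

$$K=\frac{(\Pi\circ A)\,Q\,N^2E}{\Pi(x_0)\,Q(x_1)\,m(x_1)}.$$

By Lemma 4.1, $Km\le\tau^CN^2$ on $I$. Also $(Km)(x_1)=1$, the logarithmic derivative of $Km/N^2$ is $O(\tau^5)$, and $|N'|\le4d^2$. Since $dh\sim\varepsilon\log^2\tau$, property (i) follows.

*Property* (ii) *for $a=\infty$.* Here $F$ is a polynomial of degree at most $k=\lfloor(\kappa_\infty+7\varepsilon)\tau\rfloor$, bounded by $e^{C\tau}$ on $I$. By (F4) its coefficients are at most $n^{o(1)}$ in modulus. It therefore suffices to bound the moments $v_j=\int x^jv$ for $j\le k$.

Let $T=k^{1/b}$. For small $\varepsilon$,

$$(k/T)^k=n^{\theta_3/2+o(1)},\qquad\theta_3=\theta_1(1+7\varepsilon/\kappa_\infty)<1 .$$

By (4.1) and (E.3), the function $u\mapsto\mathcal Fv(Tu)$ has $L^2(I)$ norm at most $n^{-1/2+o(1)}$. On $I$ it differs from $\sum_{j<2k}v_j(iTu)^j/j!$ by at most $2T^{2k}/(2k)!$. Apply (F4) to this polynomial, and use $j!/T^j\le(k/T)^k$. For $j\le k$ we obtain

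$$|v_j|\le C^k(k/T)^k\{n^{-1/2+o(1)}+(T/k)^{2k}\}\le n^{-c}.$$

*Property* (ii) *for $a<\infty$.* On the strip $|\operatorname{Im}z|\le a-\rho$, the function $\Pi\circ A$ is holomorphic and bounded by one. The polynomial $QN^2/Q(x_1)$, with or without the factor $(x-x_1)^2$, has degree at most $6\varepsilon\tau$. It is bounded by $\tau^Ce^{4\varepsilon\tau}$ on $I$.

By (F4), its product with $E$ has $L^1$ norm at most $e^{C_1\varepsilon\tau}$ on each horizontal line of the strip. Here and below, $C_1$ denotes a constant independent of $\varepsilon$. Using the lower bounds on $\Pi(x_0)$ and $m(x_1)$, and shifting the contour, we get

$$|\mathcal FF(u)|\le\exp\{t(\alpha_0+\kappa_a)+C_1\varepsilon\tau-(a-\rho)|u|\}.$$

Write $\int Fv$ by Parseval's formula and split the integral at $|u|=\ell/a$. On the low frequencies use (4.1), (4.2) and $\int m\le2e^{-t\alpha_*+2\varepsilon\tau}$. On the high frequencies use $|\mathcal Fv|\le2$. This gives

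$$\Big|\int Fv\Big|\le e^{C_1\varepsilon\tau}\big\{n^{-1/2+o(1)}e^{\tau(\alpha_0+\kappa_a-\alpha_*/2)}+Cn^{-1}e^{\tau(\alpha_0+\kappa_a)}\big\}.$$

By (4.2), the expression in braces is at most $n^{-(1-\theta_2)/2+o(1)}$. A small $\varepsilon$ completes the proof. $\square$

We now prove the theorem. At the true $m_t$, the criterion (2.2) has expectation at most $2\ell^2n^{-1}\int m_t$. By Markov's inequality and a union bound, with probability at least $1-C/\ell$ it is at most $\ell^7n^{-1}\int m_t$ for every $t\in\mathcal G$, and likewise for $f_X$. On this event each difference $v=\hat m-m$ satisfies (4.1).

Take $t\le\tau$, and put $\Delta=\log(\hat m/m)$ and $J=[x_1-h,x_1+h]$. We claim that $|\Delta|\le\tau^{-2}$ somewhere in $J$. If not, by continuity one of two cases occurs.

If $\Delta>\tau^{-2}$ throughout $J$, then positivity of $\hat m$ gives

$$\int Kv\ge\tau^{-2}\int_JKm-\int_{I\setminus J}Km\ge c\tau^{-7}.$$

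If $\Delta<-\tau^{-2}$ throughout $J$, use $K_-(x)=\{h^2-(x-x_1)^2\}K(x)$. This function is nonnegative on $J$ and nonpositive elsewhere, so

$$-\int K_-v\ge\tfrac12\tau^{-2}\int_JK_-m-4\int_{I\setminus J}Km\ge c\tau^{-9}.$$

Both cases contradict Lemma 4.2(ii), which proves the claim.

Taking $x_1=x_0-h$ and then $x_1=x_0+h$, we find such a point on each side of $x_0$, within distance $2h$. Since $|\Delta''|\le2M(1+t)$, linear interpolation gives $|\Delta(x_0)|\le C(1+t)h^2$.

Consequently $\log\{\hat f(x_0)/\hat m_t(x_0)\}$ is within $C(1+t)h^2$ of

$$H(t)=-\log P(Y>e^t\mid X=x_0)$$

at all grid points $t\le\tau$. We have $0\le H(0)\le2M$ and $H'\ge1/M$. After decreasing $\delta$, we also have $H(\tau-1)>\theta L_n$ for large $n$. So $t_p=\log q_p$ lies in $[0,\tau-1]$ for all the levels considered, and $t_p\le M\log(1/p)$. Inversion gives

$$|\log\hat q_p-t_p|\le C(1+t_p)h^2+\ell^{-2}.$$

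Since $h^2\le C(\log\ell)^6/\ell^2$, the theorem follows. $\square$

### Proof of Theorem 3.3

In the lower bounds, $m_t$ and $\lambda_t$ refer to $P_0$, and $s=\log q_{p_n}(P_0)$. Thus $s\sim\log(1/p_n)/\alpha_0$.

*Form of the alternatives.* We keep $P_0$ unchanged on $\{Y\le1\}$. We replace $m_t$ by a positive function $m_t^1$ that equals $m_t$ for $t\notin[s/2,3s/2]$. Let $\lambda_t^1=-\partial_t\log m_t^1$. If $\lambda^1$ is continuous and

$$\sup_t\|\lambda_t^1-\lambda_t\|_{(2)}\le\min(\delta,\ M-M_0,\ M_0^{-1}-M^{-1}), \tag{4.3}$$

this defines a law $P_n\in\mathcal V(\delta)$ with the same $f_X$ and the same $\alpha$. When $m_s^1(x_0)\ge m_s(x_0)$, the bound $\lambda^1\le M$ gives

$$\log q_{p_n}(P_n)-s\ge M^{-1}\log\{m_s^1(x_0)/m_s(x_0)\}. \tag{4.4}$$

Let $\mathcal H$ be the real Hilbert space $L^2(dw/g_I)$. For $v$ supported in $I$, we have $\|v*g\|_{\mathcal H}\le\sqrt2\|v\|_\infty$. Put $\bar\alpha=\alpha_*$ under (E.1) or (E.2), and $\bar\alpha=\max\alpha$ under (E.3).

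Under $P_0$, the density of $(X^e,\log Y)$ at $t>0$ is $(\lambda_tm_t)*g$. As $t\to\infty$ it is at least $e^{-(\bar\alpha+o(1))t}g_I$. Under (E.3) this is immediate. In the other two cases, integrate over a short interval $J$ containing a minimiser of $\alpha$, and use $g_I\le C_Jg_J$, which (E.2) also implies. The chi-square divergence for one observation therefore satisfies

$$\chi^2\le\int_{s/2}^{3s/2} e^{(\bar\alpha+o(1))t}\,\big\|\partial_t(m_t^1-m_t)*g\big\|_{\mathcal H}^2\,dt. \tag{4.5}$$

If $n\chi^2\to0$, the laws are indistinguishable.

*Estimable functions.* Under (E.2) or (E.3), set $K_\psi(x)=\langle g(\cdot-x),\psi\rangle_{\mathcal H}$ for $\psi\in\mathcal H$. Then $\langle v*g,\psi\rangle=\int vK_\psi$. The assumptions give the following bounds.

- Under (E.2), $K_\psi$ is holomorphic on $S_a$, and $|K_\psi(z)|\le C_{a'}^{1+|\operatorname{Re}z|}\|\psi\|$ on $S_{a'}$ for each $a'<a$.
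- Under (E.3), $K_\psi$ is entire, and its $j$th Taylor coefficient is at most $C^{j+1}(j!)^{1/b-1}\|\psi\|$ in modulus.

Fix $\theta_1\in(1,\theta)$, so that $s\ge\theta_1L_n/\alpha_0$ for large $n$. Put $\Lambda=(ne^{\bar\alpha s})^{1/2}$, and let $H^3$ be the Sobolev space on $I$. The next lemma says that no estimable function can single out $x_0$.

**Lemma 4.3.** *Under* (E.2) *or* (E.3) *there is $c_0\in(0,1-|x_0|)$ such that the following holds for large $n$. If $\|\psi\|\le\Lambda$ and $|\int uK_\psi m_s|\le\|u\|_{H^3}$ for all $u\in H^3$, then*

$$|K_\psi|\,m_s\le e^{-c_0s}\quad\text{on }J_0=[x_0-c_0,x_0+c_0].$$

*Proof.* Write $K=K_\psi$. We first find a real polynomial $R$ of degree $O(s)$ with $|K-R|\le e^{-s}$ on $I$.

Under (E.2) this follows from (F4), because $\Lambda\le e^{Cs}$. Under (E.3), fix $\sigma\in(\kappa_\infty/\theta_1,\kappa_\infty)$ and truncate the Taylor series at degree $k=\lfloor\sigma s\rfloor$. The remainder is at most $\Lambda\exp\{-(1-1/b+o(1))k\log k\}$. This is below $e^{-s}$, because $s=o(k\log k)$ and

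$$(1-1/b)\,k\log k\ge\big(\sigma\theta_1/\kappa_\infty+o(1)\big)\,\ell/2 .$$

Next let $V=\max_I|Rm_s|$. On an interval of length $1/s$ containing a maximiser, $m_s$ varies by a bounded factor. The derivative bound in (F4), rescaled to that interval, gives $|(Rm_s)'|\le Cs^3V$ there. So $Rm_s$ keeps its sign and has modulus at least $V/2$ on an interval of length $cs^{-3}$. Testing against a smooth bump on this interval gives $V\le Cs^{12}$.

Suppose the lemma is false. Then, along a subsequence, there are functions $K$ as above and points $x_n\to x_0$ with $|K(x_n)|m_s(x_n)\ge e^{-o(s)}$. For both $F=K$ and $F=R$ we get

$$s^{-1}\log|F|\le\alpha+o(1)\ \text{ on }I,\qquad s^{-1}\log|F(x_n)|\ge\alpha_0-o(1). \tag{4.6}$$

Under (E.3), apply (F1) to each zero of $R$ outside $I$. This shows that $-s^{-1}\log|R|-U_\infty^{\nu_n}$ is constant on $I$, for some measure with $\nu_n(I)\le\sigma$. In this case put $a_n=a=\infty$.

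Under (E.2), let $a_n\uparrow a$ so slowly that $|K(z)e^{-z^2}|\le\Lambda e^{\varepsilon_ns}$ on $S_{a_n}$, with $\varepsilon_n\to0$. The function

$$s^{-1}\log\{\Lambda e^{\varepsilon_ns}/|K(z)e^{-z^2}|\}$$

is nonnegative and superharmonic there. By (F3) it equals some $U_{a_n}^{\nu_n}$ on $I$. By (4.6),

$$\limsup U_{a_n}^{\nu_n}(x_n)\le\sigma:=\frac{2\alpha_0-\alpha_*+2\kappa_a}{2\theta_1}+\frac{\alpha_*}2-\alpha_0<\kappa_a .$$

In particular, the masses $\nu_n(I)$ are bounded.

In both cases (4.6) gives

$$\alpha+U_{a_n}^{\nu_n}\ge\alpha_0+U_{a_n}^{\nu_n}(x_n)-o(1)\quad\text{on }I.$$

Pass to a weak limit $\nu$. The integral of $U_{a_n}^{\nu_n}$ over any subinterval converges to that of $U_a^\nu$, because the integrated kernels are continuous and converge uniformly. Lower semicontinuity of the kernel gives $U_a^\nu(x_0)\le\liminf U_{a_n}^{\nu_n}(x_n)$. Hence $\nu$ is admissible, with cost at most $\sigma<\kappa_a$. This is a contradiction. $\square$

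*Hiding a local perturbation.* We now use the duality between linear estimates and least favourable perturbations, in the spirit of Donoho (1994). We claim that there is a linear map $\mathcal S$, defined on continuous functions $D$ supported in $J_0$, such that

$$\|\mathcal SD\|_{(2)}+\Lambda\,\|(D-m_s\mathcal SD)*g\|_{\mathcal H}\le Ce^{-c_0s}\,\|D/m_s\|_\infty . \tag{4.7}$$

Under (E.1), take $\mathcal S=0$. The bound holds for small $c_0$, since $s\ge\theta_1\ell/(2\alpha_0-\alpha_*)$ then gives $\Lambda\sup_{J_0}m_s\le e^{-c_0s}$.

Otherwise define $\mathcal T:H^3\to\mathcal H$ by $\mathcal Tu=\Lambda\,(m_su)*g$, and set

$$y=\Lambda\,D*g,\qquad y'=(1+\mathcal T\mathcal T^*)^{-1}y,\qquad\mathcal SD=\mathcal T^*y' .$$

Then $y-\mathcal T\mathcal SD=y'$, and

$$\varrho^2:=\|\mathcal SD\|_{H^3}^2+\|y'\|^2=\langle y,y'\rangle .$$

If $\varrho>0$, the element $\psi=\Lambda y'/\varrho$ has norm at most $\Lambda$ and satisfies $\int uK_\psi m_s=\langle u,\mathcal SD\rangle_{H^3}/\varrho$. So Lemma 4.3 applies, and

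$$\varrho=\int DK_\psi\le2e^{-c_0s}\|D/m_s\|_\infty .$$

The Sobolev embedding now gives (4.7).

*The alternative.* Let $\Theta$ be smooth and supported in $[-1,1]$, with $0\le\Theta\le1$ and $\Theta(0)=1$. Put $r_0=c_0/(10M)$. For $0<\varepsilon\le c_0/10$, define

$$w_t(x)=\varepsilon\delta_ns\,\Theta\Big(\frac{t-s}{r_0s}\Big)\Theta\Big(\frac{x-x_0}{c_0}\Big),\qquad D_t=m_t(e^{w_t}-1),$$

$$m_t^1=m_t+D_t-m_s\mathcal SD_t=m_te^{w_t}(1-z_t),\qquad z_t=\frac{m_s}{m_t}e^{-w_t}\mathcal SD_t .$$

Only the range $|t-s|\le r_0s$ is affected. There $|\log(m_t/m_s)|+w_t\le c_0s/5$, so

$$\|D_t/m_s\|_\infty+\|\partial_tD_t/m_s\|_\infty\le Ce^{c_0s/5}.$$

The map $\mathcal S$ commutes with $\partial_t$, and differentiating $(m_s/m_t)e^{-w_t}$ costs only powers of $s$. Thus (4.7) gives, for large $n$,

$$\|z_t\|_{(2)}+\|\partial_tz_t\|_{(2)}\le e^{-c_0s/2}=o(\delta_n).$$

Now $\lambda_t^1-\lambda_t=-\partial_tw_t+\partial_tz_t/(1-z_t)$ and $\|\partial_tw_t\|_{(2)}\le C\varepsilon\delta_n$. So (4.3) holds with $\delta=\delta_n$ when $\varepsilon$ is small.

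By (4.5), (4.7) and $\bar\alpha r_0\le c_0/10$,

$$n\chi^2\le\exp\{(c_0/10+2c_0/5-2c_0+o(1))s\}\to0 .$$

Finally, $\log\{m_s^1(x_0)/m_s(x_0)\}\ge\varepsilon\delta_ns/2$. The conclusion follows from (4.4). $\square$

### Proof of Theorem 3.5

(i) Here $s\to\infty$ and $s\le C\ell$. With $z=x-x_0$, write

$$\log m_t(x)=\log m_t(x_0)+d_tz+r_t(z),\qquad d_t=(\log m_t)'(x_0).$$

For $j\le2$ we have $|r_t^{(j)}|\le M(1+t)|z|^{2-j}$ and $|\partial_tr_t^{(j)}|\le M|z|^{2-j}$. For a large constant $\Gamma$, set $m_t^1=m_t(1+u_t)$, where

$$u_t=\varepsilon s\ell^{-2}\,\Theta\big(2(t-s)/s\big)\,e^{-r_t(z)-\Gamma\ell z^2}\cos(\Gamma\ell z).$$

On the support of $u_t$ we have $|r_t(z)|\le\Gamma\ell z^2/2$. Differentiation then gives, for $j\le2$,

$$|u_t^{(j)}|\le C\varepsilon s\ell^{j-2},\qquad|\partial_tu_t^{(j)}|\le C\varepsilon\ell^{j-2}.$$

Since $\lambda_t^1-\lambda_t=-\partial_tu_t/(1+u_t)$, condition (4.3) holds for small $\varepsilon$. By (4.4), the gap is at least $cs/\ell^2$.

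It remains to bound (4.5). For $\|\psi\|\le1$, the functions $K_\psi$ are holomorphic and uniformly bounded on a fixed rectangle $I+i[0,y_0]$ with $0<y_0\le1/2$. The function $\partial_t(m_tu_t)$ is the real part of $G(z)e^{\Gamma\ell(iz-z^2)}$, where $G$ is entire. On the rectangle $|G|\le n^C$, with $C$ independent of $\Gamma$.

On the three sides of the rectangle other than $I$, we have $\operatorname{Re}(iz-z^2)\le-c$. Cauchy's theorem therefore gives

$$\|\partial_t(m_tu_t)*g\|_{\mathcal H}=\sup_{\|\psi\|\le1}\Big|\int K_\psi\,\partial_t(m_tu_t)\Big|\le n^{C-c\Gamma}.$$

For large $\Gamma$, this yields $n\chi^2\to0$.

(ii) *Upper bound.* Uniformly on $\mathcal V(\delta_n)$, we have $\log m_t=-t\alpha+o(\ell)$ for $t\le C\ell$. In particular, $t_p=\log q_{p_n}=(r/\alpha_0+o(1))\ell$. For $t\le t_p+1$, Taylor's formula gives

$$\mathbb E\tilde m_t=m_t(x_0)\{1+O(\ell^2h^2)\}.$$

Apply symmetrisation, and then Doob's inequality with the observations ordered by $Y_i$. Together with Plancherel's formula, this gives for every integer $k\ge0$

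$$\mathbb E\sup_{t\ge k}|\tilde m_t-\mathbb E\tilde m_t|^2\le\frac{C\|m_k*g\|_\infty\|W_\eta\|_2^2}{nh}\le\frac{C\|m_k\|_\infty}{nh^{1+2\beta}}.$$

For $k\le t_p+1$ we have $\|m_k\|_\infty/m_{k+1}(x_0)^2\le n^{r/r^*+o(1)}$. Sum over these $O(\ell)$ integers, and use $h^{5+2\beta}=n^{r/r^*-1}$. The result is

$$\mathbb E\sup_{0\le t\le t_p+1}|\tilde m_t/m_t(x_0)-1|\le n^{-\gamma+o(1)}.$$

The same bound holds for $\tilde f/f_X(x_0)-1$. Since $\lambda_t\ge1/M$, inversion gives the assertion.

*Lower bound.* Let $\Psi$ be smooth and compactly supported, with $\Psi(0)=1$ and with vanishing moments of all orders below the integer $j$ in (E.OS). Put $h=n^{-\gamma/2-\varepsilon/4}$ and $\Psi_h(x)=\Psi((x-x_0)/h)$. Define

$$m_t^1=m_t+c_1\delta_nh^2\,\Theta(t-s)\,m_s(x_0)\,\Psi_h .$$

Since $sh\to0$, condition (4.3) holds with $\delta=\delta_n$ when $c_1$ is small. By (4.4), the gap is at least $c\delta_nh^2\ge n^{-\gamma-\varepsilon}$.

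On any compact set $g_I$ is bounded below, and Plancherel's formula gives $\|\Psi_h*g\|_2^2\le Ch^{1+2\beta}$. For large $|w|$, Taylor's formula and (E.OS) give $|\Psi_h*g|\le Ch^{j+1}g_I$. Hence $\|\Psi_h*g\|_{\mathcal H}^2\le Ch^{1+2\beta}$. By (4.5),

$$n\chi^2\le n^{1-r/r^*+o(1)}h^{5+2\beta}\to0.\qquad\square$$
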